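# THE EXACT ASYMPTOTIC MINIMAX RISK FOR RECOVERING EDGES FROM NOISY RADON DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function on the plane from its Radon transform, observed in white noise of known level $\varepsilon$. The function is $C^2$ apart from a jump along a star-shaped curve whose radius function has a bounded second derivative. Candès and Donoho placed the minimax mean squared error for this class between constant multiples of $\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$ and $\varepsilon^{4/5}\log\varepsilon^{-1}$.

We determine the minimax risk to within a factor $1+o(1)$. It is asymptotic to $C^*\{5\varepsilon^2/(8\log\varepsilon^{-1})\}^{2/5}$, where $C^*$ is the supremum over the class of an integral along the edge. The integrand is explicit except for one universal concave function $\kappa$, defined by a one-dimensional Bayes problem, with $0.245\le\max\kappa\le0.365$.

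The same integral gives the local minimax constant at every parameter. A single estimator, which does not know the bounds defining the class, attains all these constants. It uses an exhaustive search and is not computationally practical. No estimator with values in the class attains $C^*$.

*Key words and phrases.* Radon transform, edges, exact minimax constant, local asymptotic minimaxity, adaptation, deconvolution.

## 1. Introduction

Much of the interest in a tomographic image lies in its edges, and it is natural to ask how accurately an object with edges can be reconstructed. Let $e_\omega=(\cos\omega,\sin\omega)$, and let $Rf(s,\omega)$ be the integral of $f$ over the line $x\cdot e_\omega=s$. We observe

$$Y(ds\,d\omega)=Rf(s,\omega)\,ds\,d\omega+\varepsilon W(ds\,d\omega),\qquad (s,\omega)\in\mathbf R\times[0,2\pi),\tag{1.1}$$

where $W$ is white noise and $\varepsilon$ is known. The error of an estimator is $E\|\hat f-f\|^2$, where $\|\cdot\|$ denotes the $L^2$ norm.

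### 1.1. Objects with edges

We use the class of Candès and Donoho [1]. For $A>0$, let $\mathcal P(A)$ be the set of parameters $p=(b,\rho,f_1,f_2)$ such that:

1. $\rho$ is $2\pi$-periodic, $1/10\le\rho\le1/2$, and $\rho'$ is Lipschitz with constant $A$. We write the last condition as $|\rho''|\le A$.
2. The set $B=\{b+re_\theta:0\le r\le\rho(\theta)\}$ lies in $[1/10,9/10]^2$.
3. $f_1,f_2$ are $C^2$ functions supported in $(0,1)^2$, with all partial derivatives of order at most two bounded by $A$.

The choice of $C^2$ norm in condition 3 plays no part in the proofs. Put

$$f_p=f_1+f_2\mathbf 1_B,\qquad \mathcal E^2(A)=\{f_p:p\in\mathcal P(A)\},\qquad \mathcal M(\varepsilon,A)=\inf_{\hat f}\sup_{f\in\mathcal E^2(A)}E\|\hat f-f\|^2.$$

Let $\mathcal P(A;p,\delta)$ consist of the members of $\mathcal P(A)$ whose four components are uniformly within $\delta$ of those of $p$.

### 1.2. Earlier work

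Theorems 6 and 7 of [1] give

$$c\,\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}\le\mathcal M(\varepsilon,A)\le C\varepsilon^{4/5}\log\varepsilon^{-1}.\tag{1.2}$$

The upper bound, which is the main theorem of that paper, comes from curvelet thresholding. Colonna, Easley, Guo and Labate [4] reached the same exponent with shearlets, and Guo and Labate [12] treated a three-dimensional analogue, again with a logarithmic factor. Del Álamo and Munk [6] proved near-minimax results for the larger class of functions of bounded variation. Goldenshluger and Spokoiny [10] and Goldenshluger and Zeevi [11] estimated convex edges from indirect data through their support functions. For the general theory of boundary estimation, see Korostelev and Tsybakov [14].

These results concern rates of convergence. Exact constants in tomography are known for smooth objects, through the work of Cavalier [2] and Cavalier and Tsybakov [3], in the tradition of Pinsker [17]. In those settings linear filters are asymptotically optimal. Over $\mathcal E^2(A)$, linear methods do not reach even the right exponent [1].

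### 1.3. The exact risk

Let $a(\theta)=f_2(b+\rho(\theta)e_\theta)$ be the jump across the edge, and let $v=(\rho^2+\rho'^2)^{1/2}$. Define

$$\psi_\varepsilon=\Big(\frac{5\varepsilon^2}{8\log\varepsilon^{-1}}\Big)^{2/5},\qquad \Gamma_p=A^{1/5}|a|^{6/5}\rho^{1/5}v^{2/5},\qquad J_A(p)=\int_0^{2\pi}\Gamma_p(\theta)\,\kappa\Big(\frac{\rho''(\theta)}A\Big)d\theta.$$

The function $\kappa$ on $[-1,1]$ is defined in Section 2 and depends on no parameter of the problem.

**MAIN THEOREM.** *For every $A>0$, as $\varepsilon\to0$,*

$$\mathcal M(\varepsilon,A)=(C^*(A)+o(1))\,\psi_\varepsilon,\qquad C^*(A)=\sup_{p\in\mathcal P(A)}J_A(p)\in(0,\infty).\tag{1.3}$$

*For every $p\in\mathcal P(A)$,*

$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \psi_\varepsilon^{-1}\inf_{\hat f}\sup_{p'\in\mathcal P(A;p,\delta)}E\|\hat f-f_{p'}\|^2=J_A(p),\tag{1.4}$$

*and the same holds with $\liminf$ in place of $\limsup$. One estimator, depending only on $Y$ and $\varepsilon$, attains (1.3) and (1.4) for all $A$ and $p$.*

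The theorem follows from Theorems 2 and 3 below. It lowers the upper bound in (1.2) by the factor $(\log\varepsilon^{-1})^{7/5}$, shows that the normalized risk converges, and identifies the limit. It also shows how the error depends on contrast and shape. For example, at a disc of radius $r$ centered at $b$, with constant jump $a$, the local constant is $2\pi\kappa(0)A^{1/5}|a|^{6/5}r^{3/5}$.

Constants distinguish between procedures that rates cannot separate. Theorem 4 shows that estimators with values in $\mathcal E^2(A)$, such as least squares over the class or over a net in it, miss $C^*(A)$ by a factor bounded away from one.

### 1.4. Contents

Section 2 defines $\kappa$. Its use of rescaling and of least favorable priors follows ideas of Donoho and Low [8] and Donoho and Johnstone [7]. Section 3 builds linear functionals that convert Radon data into one-dimensional observations of the edge, with asymptotically no loss of information. Section 4 constructs the estimator, using the sample-splitting approach to aggregation described by Nemirovski [16]. Section 5 proves the lower bounds by refining the hypercube argument of [1]. Section 6 treats deconvolution and lists open questions. The Appendix proves the estimates for $\kappa$.

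## 2. An edge problem in one dimension

### 2.1. Estimating a subgraph

Suppose we observe $dZ=g(t)\,dt+\sigma\,dW$ on $[0,T]$. A *rule* is a function $F(t,y)\in[0,1]$ computed from $Z$, possibly with randomization. Its loss is

$$D(F,g)=\int_0^T\!\!\int_{\mathbf R}\big(F(t,y)-\mathbf 1\{y\le g(t)\}\big)^2dy\,dt.$$

The inner integral is the continuous ranked probability score of forecasting [15]. For a prior $\pi$ on a uniformly bounded set of continuous functions, the Bayes rule is $P(t,y)=\Pr(g(t)\ge y\mid Z)$. The Bayes risk is

$$\mathcal B(\pi,\sigma)=E\iint P(1-P)\,dy\,dt.$$

We need four elementary properties.

- **(B1)** $\mathcal B$ is unchanged by adding a fixed function to $g$, or by replacing $g$ with $-g$ or $g(T-\cdot)$.
- **(B2)** If the restrictions of $g$ to two adjacent intervals are independent, their Bayes risks add.
- **(B3)** The law of $cg(t/w)$, at noise level $cw^{1/2}\sigma$, has Bayes risk $cw\,\mathcal B(\pi,\sigma)$.
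- **(B4)** $\mathcal B$ is continuous in $\sigma$, and under uniformly small changes of the random function $g$.

For (B4), suppose all functions involved are bounded by $H$. We may use rules equal to $1$ below $-H$ and to $0$ above $H$, so the loss is at most $2HT$. Changing $g$ by at most $\eta$ changes the loss by at most $T\eta$, and the law of $Z$ by at most $\eta\sqrt T/\sigma$ in total variation. Continuity in $\sigma$ then follows from (B3).

### 2.2. The function $\kappa$

Call a set of functions on $[0,T]$ *$(A,u)$-pinned* if its members satisfy $|g''|\le A$, share the four values $g(0),g'(0),g(T),g'(T)$, and have $g'(T)-g'(0)=uAT$. A prior is pinned if it is carried by such a set.

**DEFINITION.** For $|u|\le1$,

$$\kappa(u)=\sup\{\mathcal B(\pi,1)/T:\ T>0,\ \pi\text{ is a }(1,u)\text{-pinned prior on }[0,T]\}.$$

**THEOREM 1.** *The function $\kappa$ is even, concave and continuous on $[-1,1]$, and*

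$$0.245\,(1-|u|)^{1/5}\le\kappa(u)\le0.365\,(1-u^2)^{1/10}.$$

The proof is in the Appendix. These bounds give $0<C^*(A)<\infty$.

Two pinned priors can be *joined*. Draw from them independently, place the draws end to end, and add to the second the nonrandom affine function that makes the result $C^1$. The joined prior is pinned, and its value of $u$ is the length-weighted average of the two values. By (B1) and (B2), its Bayes risk is the sum of the two risks.

Call a prior *$(A,u)$-clamped* if it is carried by functions $h$ with $|Au+h''|\le A$ and $h=h'=0$ at both endpoints.

**LEMMA 1.** *Let $A,\sigma>0$ and $|u|\le1$.*

(i) *The supremum of $\mathcal B(\pi,\sigma)/T$ over all $T$ and all $(A,u)$-pinned priors is $A^{1/5}\sigma^{4/5}\kappa(u)$.*

(ii) *The supremum over $(A,u)$-clamped priors is the same. If $|u|<1$, it suffices to use finitely supported clamped priors with $\|Au+h''\|_\infty<A$.*

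(iii) *If $\mathcal G$ is a finite $(A,u)$-pinned set on $[0,T]$ and $\eta>0$, some rule satisfies*

$$\max_{g\in\mathcal G}E_gD(F,g)\le TA^{1/5}\sigma^{4/5}\kappa(u)+\eta.$$

PROOF. Part (i) is (B3), applied at unit noise with $w=(\sigma/A)^{2/5}$ and $c=Aw^2$.

For (ii), adding $Aut^2/2$ turns a clamped prior into a pinned one. Conversely, join a pinned prior to its time reversal. This preserves $u$ and the risk per unit length. Subtract $Aut^2/2$ and a fixed affine function, to obtain functions $h$ on $[0,2T]$ with $h(0)=h'(0)=0$.

The values $h(2T)$ and $h'(2T)$ do not depend on which two functions were joined, so we may compute them by joining a function to its own reversal. Then $h''$ has integral zero and is symmetric about $T$. Hence $h'(2T)=0$, and

$$h(2T)=\int_0^{2T}(2T-t)h''(t)\,dt=T\int_0^{2T}h''(t)\,dt=0.$$

The new prior is therefore clamped. For the last assertion of (ii), move $h$ to the nearest point of a finite uniform net of the clamped set, multiply by a constant slightly below one, and use (B4).

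Part (iii) follows from (i) and the minimax theorem: for a finite parameter set and nonnegative loss, the minimax risk over randomized rules is the supremum of the Bayes risks [9, Section 2.9]. □

The next lemma, also proved in the Appendix, is needed only for Theorem 4. Its left side is the Bayes risk among rules with values in $\{0,1\}$.

**LEMMA 2.** *If $\pi$ is $(A,u)$-clamped and $\mathcal B(\pi,\sigma)=xTA^{1/5}\sigma^{4/5}$, then*

$$E\iint\min(P,1-P)\,dy\,dt\ge(x+x^3/3)\,TA^{1/5}\sigma^{4/5}.$$

## 3. Probing an edge with Radon data

From now on $\varepsilon$ is small, $m$ is the large solution of

$$\varepsilon^2m^5=4\log m,\tag{3.1}$$

and $L=\log m$. Then $m^{-2}\sim\psi_\varepsilon$. In Sections 3 and 4, constants, and the meaning of "small", depend only on $A$.

### 3.1. Linear functionals

Write $\mathcal F$ for the Fourier transform, and put $|\varphi|_{1/2}^2=(2\pi)^{-2}\int|\xi||\mathcal F\varphi(\xi)|^2d\xi$. For real $\varphi\in L^2$ with $|\varphi|_{1/2}<\infty$, let $U_\varphi(\cdot,\omega)$ have Fourier transform $(4\pi)^{-1}|\lambda|\mathcal F\varphi(\lambda e_\omega)$. The projection-slice theorem says that $Rf(\cdot,\omega)$ has Fourier transform $\mathcal Ff(\lambda e_\omega)$. Plancherel's formula therefore gives

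$$X(\varphi):=\int U_\varphi\,dY\ \sim\ N\Big(\langle f,\varphi\rangle,\ \frac{\varepsilon^2}{4\pi}|\varphi|_{1/2}^2\Big).\tag{3.2}$$

For bounded, compactly supported $g,\tilde g$, it also gives

$$\langle Rg,R\tilde g\rangle=2\iint\frac{g(x)\tilde g(x')}{|x-x'|}\,dx\,dx'.\tag{3.3}$$

We bound variances with the classical trace inequality. If $\Phi$ is Lipschitz and compactly supported on $\mathbf R^2\times[0,\infty)$, and $\Phi(\cdot,0)=\varphi$, then

$$|\varphi|_{1/2}^2\le\int|\nabla\Phi|^2.\tag{3.4}$$

To see this, take the Fourier transform in the first two variables and use $|\xi||k(0)|^2\le\int_0^\infty(|\xi|^2|k|^2+|k'|^2)$.

### 3.2. The formula for $J_A$: a heuristic

This paragraph is motivation only. Displacing the edge radially by $h(\theta)$ adds a thin layer with mass $a\rho h/v$ per unit arc length. Suppose the layer has length about $m^{-1}$ and thickness about $m^{-2}$. Integrating the kernel in (3.3) between these scales gives a squared Radon norm close to $4L\int qh^2d\theta$, where $q=a^2\rho^2/v$. By (3.1), the data thus behave like a direct observation of $\rho$ with $\sigma^2=m^{-5}/q$. The image loss is $a^2\rho$ times the loss $D$. Lemma 1 then suggests a risk per unit angle of

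$$a^2\rho A^{1/5}\sigma^{4/5}\kappa(\rho''/A)=m^{-2}\Gamma_p\,\kappa(\rho''/A).$$

### 3.3. Logarithmic probes

Set

$$n=\lceil m/L^5\rceil,\quad \Delta=\frac{2\pi}n,\quad S=\lceil e^{\sqrt L}\rceil,\quad \delta_0=\frac S{m^2},\quad \delta_1=\frac1{mS^2},\quad \Lambda=\log\frac{\delta_1}{\delta_0}.$$

The number $S$ grows faster than any power of $L$ and more slowly than any positive power of $m$. Also $\Lambda=L+O(\sqrt L)$.

We use the logarithmic cutoff of potential theory, with a small negative lobe added:

$$K(s)=\begin{cases}1,&0\le s\le\delta_0,\\ \Lambda^{-1}\log(\delta_1/s),&\delta_0\le s\le\delta_1,\\ -\Lambda^{-1}(1-\delta_0/\delta_1)\,(1-|s/\delta_1-2|)_+,&s\ge\delta_1.\end{cases}$$

Direct integration gives

$$\int_0^\infty K(s)\,ds=0,\qquad \int_0^\infty K'(s)^2s\,ds\le\Lambda^{-1}+4\Lambda^{-2}.\tag{3.5}$$

Let $w_k(\tau)=(2/\Delta)^{1/2}\sin(\pi k\tau/\Delta)$, $k\ge1$, be the sine basis of $L^2[0,\Delta]$. Fix a center $b$, an angle $\theta_0$ and an affine function $\ell(\tau)=r_0+r_0'\tau$ with $1/20\le r_0\le1$. For $w$ in the span of $w_1,\dots,w_S$, define the *probe*

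$$\varphi_w\big(b+(\ell(\tau)+y)e_{\theta_0+\tau}\big)=w(\tau)K(|y|),\qquad 0\le\tau\le\Delta,\quad |y|\le3\delta_1,$$

and put $\varphi_w=0$ elsewhere.

**LEMMA 3.** *Suppose $|r_0'|\le C$, and let $v_0=(r_0^2+r_0'^2)^{1/2}$. Then*

$$|\varphi_w|_{1/2}^2\le\big(1+O(L^{-1/2})\big)\frac{\pi v_0}L\|w\|^2.\tag{3.6}$$

*Suppose also that $f=f_1+f_2\mathbf 1_B$, where the $f_i$ satisfy condition 3 and $B$ has center $b$ and radius function $\rho$. If $\gamma(\tau)=\rho(\theta_0+\tau)-\ell(\tau)$ satisfies $|\gamma|\le\delta_0$, then*

$$\langle f,\varphi_w\rangle=\int_0^\Delta w(\tau)\big\{r_0f_2(b+r_0e_{\theta_0})\gamma(\tau)+O(\delta_1^2)\big\}d\tau,\tag{3.7}$$

*where the remainder does not depend on $w$.*

PROOF. Put $\mu=v_0/r_0$ and $s=(y^2+\mu^2x_3^2)^{1/2}$, and extend the probe by $\Phi=w(\tau)K(s)$. On its support, the radial coordinate is $r=r_0(1+O(\Delta))$, and

$$|\nabla y|^2=1+r_0'^2/r^2=\mu^2(1+O(\Delta)).$$

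Hence $|\nabla s|^2\le\mu^2(1+O(\Delta))$. The volume element is $r\,d\tau\,dy\,dx_3$, and

$$\iint_{x_3>0}K'(s)^2dy\,dx_3=\frac\pi\mu\int_0^\infty K'(s)^2s\,ds.$$

By (3.5), $\int|w\nabla K(s)|^2$ is bounded by the right side of (3.6). The other part of the gradient satisfies

$$\int|K(s)\nabla w|^2\le C\delta_1^2\|w'\|^2\le C\delta_1^2(S/\Delta)^2\|w\|^2\le CS^{-2}\|w\|^2.$$

The triangle inequality and (3.4) give (3.6).

For fixed $\tau$, put $k_i(y)=(\ell(\tau)+y)f_i(b+(\ell(\tau)+y)e_{\theta_0+\tau})$. These functions are uniformly Lipschitz on $|y|\le3\delta_1$. By (3.5), and since $K=1$ on $[0,\delta_0]$,

$$\int_{\mathbf R}K(|y|)\,dy=0,\qquad \int_{-\infty}^{\gamma}K(|y|)\,dy=\gamma.$$

Consequently,

$$\int\big(k_1(y)+k_2(y)\mathbf 1\{y\le\gamma\}\big)K(|y|)\,dy=k_2(0)\gamma+O(\delta_1^2).$$

Finally, $k_2(0)=r_0f_2(b+r_0e_{\theta_0})+O(\Delta)$ and $\Delta\delta_0\le\delta_1^2$. This proves (3.7). □

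## 4. Main result

To use the probes and Lemma 1 we need some advance knowledge of the object. We list all possible values of this knowledge, build a reconstruction from each, and let a small share of the data choose among them.

### 4.1. Sketches

Let $N=\lceil m^{10}\rceil$, $\mathbb G=N^{-1}\mathbf Z\cap[-L,L]$, and $\theta_j=j\Delta$. A *sketch* $\nu$ consists of:

1. A positive number $\tilde A\in\mathbb G$ and a point $\tilde b\in\mathbb G^2$.
2. A continuous function $\tilde a$ vanishing off $(0,1)^2$. It is piecewise linear on the regular triangulation of mesh $1/\lceil m^{1/3}\rceil$, with nodal values in $\mathbb G$.
3. For each $0\le j<n$, numbers $r_j\in\mathbb G\cap[1/20,1]$ and $r_j'\in\mathbb G$.
4. For each $0\le j<n$, a set $\mathcal G_j$ of the following kind. Consider the functions on $[0,\Delta]$ with $g(0)=g'(0)=0$ whose second derivative is constant and equal to $\pm\tilde A$ on each of $N$ equal subintervals. Group them by the value of $(g(\Delta),g'(\Delta))$. The set $\mathcal G_j$ is one of the groups.

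Each $\mathcal G_j$ is finite and $(\tilde A,u_j)$-pinned for some $u_j\in[-1,1]$. There are $O(N^3)$ groups, since $g'(\Delta)$ and $g(\Delta)$ are integer multiples of $\tilde A\Delta/N$ and $\tilde A\Delta^2/(2N^2)$. The set $\mathcal S$ of sketches therefore satisfies

$$\log\#\mathcal S\le C(n+m^{2/3})L\le CmL^{-4}.\tag{4.1}$$

Write $\ell_j(\tau)=r_j+r_j'\tau$ and $\gamma_j(\tau)=\rho(\theta_j+\tau)-\ell_j(\tau)$.

**LEMMA 4.** *Every $p\in\mathcal P(A)$ has an* accurate *sketch, meaning one with the following properties. The quantities $\tilde A,\tilde b,r_j,r_j'$ are within $2/N$ of $A,b,\rho(\theta_j),\rho'(\theta_j)$, and*

$$\|f_2-\tilde a\|_\infty\le Cm^{-2/3},\qquad \operatorname{Lip}(f_2-\tilde a)\le Cm^{-1/3}.$$

*Moreover, each $\mathcal G_j$ contains a function $g_j$ with $\|g_j-\gamma_j\|_{C^1}\le C/N$.*

PROOF. Round $A$ upward, and round the other numbers and the nodal values of $f_2$ to the grid. The bounds for $\tilde a$ are the usual linear interpolation bounds.

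Choose the signs of $g_j''$ one after another, so that $g_j'(\tau)-\rho'(\theta_j+\tau)+\rho'(\theta_j)$ has absolute value at most $\tilde A\Delta/N$ at each subdivision point. This is possible because $\rho'$ changes by at most $\tilde A\Delta/N$ on a subinterval. The difference is monotone on each subinterval, so the bound holds throughout. Integration finishes the proof. □

### 4.2. Reconstruction from a sketch

With an independent white noise $W'$, form

$$Y_1=Y+\varepsilon L^{-1/2}W',\qquad Y_2=Y-\varepsilon L^{1/2}W'.$$

These are independent observations of type (1.1), with squared noise levels $\varepsilon^2(1+1/L)$ and $\varepsilon^2(1+L)$. Let $X_1,X_2$ be the corresponding functionals (3.2).

Fix a sketch. Put $a_j=\tilde a(\tilde b+r_je_{\theta_j})$ and $v_j=(r_j^2+r_j'^2)^{1/2}$. Call block $j$ *active* if $|a_j|\ge L^{-6}$, and in that case set

$$\sigma_j^2=(1+L^{-1/3})\frac{v_j}{m^5a_j^2r_j^2}.$$

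For an active block, use the probes determined by $\tilde b,\theta_j,\ell_j$, and proceed as follows.

1. Form the vector $\big(X_1(\varphi_{w_k})/(a_jr_j)\big)_{k\le S}$. Its covariance matrix is known. If that matrix is at most $\sigma_j^2I$, add independent centered Gaussian noise to make it exactly $\sigma_j^2I$. Call the result $(Z_k)_{k\le S}$.
2. Fix an element $g_j^\circ\in\mathcal G_j$. For $k>S$, draw independent variables $Z_k\sim N(\langle g_j^\circ,w_k\rangle,\sigma_j^2)$.
3. Treat the $Z_k$ as the sine coefficients of a white noise observation on $[0,\Delta]$. Apply the rule of Lemma 1(iii) for $\mathcal G_j$ and $\sigma_j$, with $\eta=\Delta^3/S$. Call the output $F_j$. We may take $F_j=1$ for $y<-\tilde A\Delta^2$ and $F_j=0$ for $y>\tilde A\Delta^2$.

If the block is inactive, or the covariance condition fails, put $F_j=\mathbf 1\{y\le0\}$. Finally, define

$$\chi_\nu(\tilde b+re_{\theta_j+\tau})=F_j(\tau,r-\ell_j(\tau)),\qquad r>0,\quad 0\le\tau<\Delta.$$

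**LEMMA 5.** *Uniformly in $p\in\mathcal P(A)$, an accurate sketch satisfies*

$$m^2E\|\tilde a(\chi_\nu-\mathbf 1_B)\|^2\le\sum_j\Delta A^{1/5}|a_j|^{6/5}r_j^{1/5}v_j^{2/5}\kappa(u_j)+o(1).\tag{4.2}$$

PROOF. Moving the center of $B$ from $b$ to $\tilde b$ changes $B$ on a set of area $O(1/N)$. By (3.3), it changes the law of $Y_1$ by $O(N^{-1/2}/\varepsilon)=O(m^{-5/2})$ in total variation. The loss in (4.2) is bounded, and itself changes by $O(1/N)$. We may thus assume $b=\tilde b$; condition 2 is not used in this proof.

We have $|\gamma_j|\le C\Delta^2\le\delta_0$, so Lemma 3 applies. Consider an active block. By (3.1), (3.2) and (3.6),

$$\operatorname{Var}\frac{X_1(\varphi_w)}{a_jr_j}\le\big(1+O(L^{-1/2})\big)\frac{\varepsilon^2}{4L}\frac{v_j}{a_j^2r_j^2}\|w\|^2\le\sigma_j^2\|w\|^2$$

for every $w$ in the span of $w_1,\dots,w_S$. The covariance condition therefore holds.

Next compare the means of the $Z_k$ with the coefficients of $g_j$. By (3.7), Lemma 4 and Bessel's inequality,

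$$\Big(\sum_{k\le S}(EZ_k-\langle g_j,w_k\rangle)^2\Big)^{1/2}\le CL^6\big(\delta_1^2+m^{-2/3}\Delta^2+N^{-1}\big)\Delta^{1/2}\le CL^9S^{-4}m^{-5/2}.$$

The function $g_j^\circ-g_j$ vanishes at both endpoints, and its second derivative is bounded by $2\tilde A$. Two integrations by parts give

$$\Big(\sum_{k>S}\langle g_j^\circ-g_j,w_k\rangle^2\Big)^{1/2}\le C(\Delta/S)^2\Delta^{1/2}\le CL^{13}S^{-2}m^{-5/2}.$$

Since $\sigma_j\ge cm^{-5/2}$, the law of $(Z_k)$ is within total variation distance $1/S$ of an exact observation of $g_j$ at noise level $\sigma_j$. The loss is $O(\Delta^3)$, so

$$ED(F_j,\gamma_j)\le\Delta\tilde A^{1/5}\sigma_j^{4/5}\kappa(u_j)+C\Delta^3/S+C\Delta/N.\tag{4.3}$$

The contribution of sector $j$ to the squared norm in (4.2) is

$$\iint\tilde a^2\,r\,\big(F_j-\mathbf 1\{y\le\gamma_j\}\big)^2dy\,d\tau=(a_j^2r_j+O(\Delta))\,D(F_j,\gamma_j),$$

because the integrand vanishes unless $|y|\le C\Delta^2$. An inactive block contributes at most $C(L^{-12}+\Delta)\Delta^3$. The inactive blocks and all the remainders together contribute at most

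$$C\Delta^2(L^{-12}+\Delta+S^{-1})+C/N=o(m^{-2}),$$

since $\Delta^2\le CL^{10}m^{-2}$. Substituting the value of $\sigma_j$ in (4.3) gives (4.2). □

### 4.3. Definition of the estimator

Let $P_\Omega$ be the projection onto frequencies $|\xi|\le\Omega$. Put

$$\Omega_0=m^{9/10},\qquad \Omega_1=m^2L,\qquad Q=P_{\Omega_1}-P_{\Omega_0}.$$

At low frequencies we use the linear estimator $\hat f_0(x)=X(k_0(x-\cdot))$, where $k_0$ is the convolution kernel of $P_{\Omega_0}$. At intermediate frequencies, put $G_\nu=Q(\tilde a\chi_\nu)$ and choose

$$\hat\nu\in\arg\min_{\nu\in\mathcal S}\big\{\|G_\nu\|^2-2X_2(G_\nu)\big\}.$$

The estimator is

$$\hat f=(\hat f_0+G_{\hat\nu})\mathbf 1_{[0,1]^2}.\tag{4.4}$$

Its definition does not involve $A$. Taking the conditional expectation given $Y$ removes the randomization and, by Jensen's inequality, does not increase the risk.

### 4.4. Analysis of the estimator

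Let $\nu$ be an accurate sketch for $p$, and write $f=f_p$.

*Low frequencies.* By (3.2), $\hat f_0(x)$ has mean $P_{\Omega_0}f(x)$ and variance at most $C\varepsilon^2\Omega_0^3=o(m^{-2})$.

*Frequency tails.* For $g\in L^2$,

$$\|g-P_\Omega g\|^2\le C\sup_{|x|\le1/\Omega}\|g(\cdot+x)-g\|^2.$$

Indeed, the average of $|e^{ix\cdot\xi}-1|^2$ over $|x|\le1/\Omega$ is bounded below for $|\xi|\ge\Omega$. The set $B$ has bounded perimeter. For $g=k\mathbf 1_B$ with $k$ Lipschitz, the bound is therefore at most

$$C\big(\|k\|_\infty^2\Omega^{-1}+\operatorname{Lip}(k)^2\Omega^{-2}\big).$$

Also $\|f_1-P_\Omega f_1\|^2\le C\Omega^{-4}$. Hence $\|f-P_{\Omega_1}f\|^2\le C/(m^2L)$, and by Lemma 4,

$$\|Q(f-\tilde a\mathbf 1_B)\|^2\le C\big(\Omega_0^{-4}+m^{-4/3}\Omega_0^{-1}+m^{-2/3}\Omega_0^{-2}\big)=o(m^{-2}).$$

*Selection.* Condition on all the candidates $G_{\nu'}$, which are independent of $Y_2$. Let $\zeta$ be the maximum of $|X_2(G)-\langle f,G\rangle|/\|G\|$ over the nonzero differences $G=G_{\nu'}-G_\nu$, with $\zeta=0$ if there are none. By (3.2), each term is the absolute value of a centered Gaussian variable of variance at most $C\varepsilon^2L\Omega_1$. So (4.1) gives

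$$E\zeta^2\le C\varepsilon^2L\,\Omega_1\log\#\mathcal S\le C/(m^2L).$$

Put $\hat d=\|G_{\hat\nu}-Qf\|$ and $d=\|G_\nu-Qf\|$. The definition of $\hat\nu$ implies $\hat d^2\le d^2+2\zeta(\hat d+d)$, and hence $\hat d\le d+2\zeta$.

Combining these estimates, we obtain, uniformly over $\mathcal P(A)$,

$$\big(E\|\hat f-f\|^2\big)^{1/2}\le\big(E\|\tilde a(\chi_\nu-\mathbf 1_B)\|^2\big)^{1/2}+o(m^{-1}).\tag{4.5}$$

*Passage to the limit.* Take any sequence $\varepsilon\to0$ and any parameters $p_\varepsilon\in\mathcal P(A)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $p=(b,\rho,f_1,f_2)$, with $\rho_\varepsilon'\to\rho'$ uniformly as well. The pair $(b,\rho)$ satisfies conditions 1 and 2. The limiting $f_i$ need not be $C^2$, but $J_A(p)$ is still defined. Since $J_A$ is continuous in $f_2$ for fixed $(b,\rho)$, we have $J_A(p)\le C^*(A)$.

Let $U_\varepsilon$ equal $u_j$ on $[\theta_j,\theta_{j+1})$. By Lemma 4,

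$$\int_0^\theta U_\varepsilon\ \longrightarrow\ \frac{\rho'(\theta)-\rho'(0)}A$$

uniformly. As $|U_\varepsilon|\le1$, it follows that $U_\varepsilon\to\rho''/A$ weakly in $L^2$.

The sum in (4.2) equals $\int\Gamma_p\,\kappa(U_\varepsilon)+o(1)$. By Theorem 1, the functional $U\mapsto\int\Gamma_p\,\kappa(U)$ is concave and norm-continuous on the closed convex set $\{|U|\le1\}\subset L^2$. It is therefore weakly upper semicontinuous. With (4.5), this gives, along the subsequence,

$$\limsup m^2E\|\hat f-f_{p_\varepsilon}\|^2\le J_A(p).$$

Apply this to parameters that nearly maximize the risk, either over $\mathcal P(A)$ or over shrinking neighborhoods of a fixed parameter. We have proved the following.

**THEOREM 2.** *For every $A>0$, the estimator (4.4) satisfies*

$$\limsup_{\varepsilon\to0}\psi_\varepsilon^{-1}\sup_{f\in\mathcal E^2(A)}E\|\hat f-f\|^2\le C^*(A).$$

*For every $p\in\mathcal P(A)$, it also satisfies*

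$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\psi_\varepsilon^{-1}\sup_{p'\in\mathcal P(A;p,\delta)}E\|\hat f-f_{p'}\|^2\le J_A(p).$$

## 5. Lower bounds

**THEOREM 3.** *For every $A>0$, $p\in\mathcal P(A)$ and $\delta>0$,*

$$\liminf_{\varepsilon\to0}\psi_\varepsilon^{-1}\inf_{\hat f}\sup_{p'\in\mathcal P(A;p,\delta)}E\|\hat f-f_{p'}\|^2\ge J_A(p).$$

As in [1], we perturb the edge independently on arcs of length about $1/m$. To obtain the constant, we use nearly least favorable priors on the arcs and compute the Gram matrix of the perturbations to first order. Constants in this section may depend on the fixed parameter and priors.

### 5.1. Product priors

The pairs $(b,\rho)$ satisfying conditions 1 and 2 form a convex set, because condition 2 says that $b+\rho(\theta)e_\theta$ lies in a square for every $\theta$. The pair $((1/2,1/2),1/4)$ satisfies all the constraints strictly. Move $(b,\rho)$ slightly toward this pair and then mollify $\rho$. By continuity of $\kappa$ and dominated convergence, $J_A$ changes arbitrarily little. After decreasing $\delta$, we may thus assume that $\rho$ is smooth and that the constraints on $(b,\rho)$ hold strictly.

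Fix $\eta>0$ and let $q=a^2\rho^2/v$. Consider an angle at which $|a|\ge\eta$. By Lemma 1(ii), there are a length $T$ and a finitely supported prior $\pi$, on functions with $h=h'=0$ at both endpoints, such that at this angle

$$\|\rho''(\theta)+h''\|_\infty<A,\qquad x(\theta):=\frac{\mathcal B(\pi,q(\theta)^{-1/2})}{TA^{1/5}q(\theta)^{-2/5}}>\kappa\Big(\frac{\rho''(\theta)}A\Big)-\eta.\tag{5.1}$$

By (B4), both inequalities persist at nearby angles. By compactness, we can cover $\{|a|\ge\eta\}$ with finitely many closed arcs with disjoint interiors, on each of which $|a|\ge\eta/2$ and a single pair $(T,\pi)$ satisfies (5.1).

Divide each arc into consecutive blocks $[\theta_j,\theta_j+T/m]$, leaving a remainder of length $O(1/m)$. On block $j$, replace $\rho(\theta)$ by

$$\rho(\theta)+m^{-2}h_j(m(\theta-\theta_j)),$$

where the $h_j$ are independent, each drawn from the prior of its arc. The new radius function is $C^1$, with second derivative bounded by $A$. For small $\varepsilon$, the resulting prior is carried by $\mathcal P(A;p,\delta)$.

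On block $j$, use the coordinates

$$\theta=\theta_j+t/m,\qquad r=\rho(\theta)+y/m^2.$$

Let $H$ bound all the finitely many functions $h$. The *strip* of the block is $\{0\le t\le T,\ |y|\le H\}$. On the strip,

$$f=f_1+f_2\mathbf 1\{y\le h_j(t)\},\qquad f_2=a(\theta_j)+O(1/m),\tag{5.2}$$

and the area element is $(\rho(\theta_j)+O(1/m))m^{-3}dt\,dy$.

### 5.2. The Gram matrix

Put $s_h(t,y)=\mathbf 1\{y\le h(t)\}-\mathbf 1\{y\le0\}$. The change in the image caused by $h_j=h$ is the function $g_h$ that equals $f_2s_h$ on the strip and vanishes elsewhere.

**LEMMA 6.** *Uniformly over the blocks and over $h,\tilde h$ in the support of the block prior,*

$$\varepsilon^{-2}\langle Rg_h,Rg_{\tilde h}\rangle=q(\theta_j)\int_0^Th\tilde h\,dt+o(1).$$

PROOF. By compactness, it suffices to treat a sequence of blocks in one arc along which $\theta_j$ converges. Below, $a,\rho,\rho',v$ are evaluated at $\theta_j$.

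The map $(\theta,d)\mapsto b+(\rho(\theta)+d)e_\theta$ has an invertible differential, which varies by $O(1/m)$ on the strip. The distance between the points with coordinates $(t,y)$ and $(t',y')$ is therefore

$$\frac{1+O(1/m)}{m\,Q_m(t-t',y-y')},\qquad Q_m(\tau,z)=\Big\{v^2\Big(\tau+\frac{\rho'z}{mv^2}\Big)^2+\Big(\frac{\rho z}{mv}\Big)^2\Big\}^{-1/2}.$$

For fixed $\tau_0>0$ and $0<|z|\le2H$, integration gives

$$\int_{-\tau_0}^{\tau_0}Q_m(\tau,z)\,d\tau=\frac{2L}v+O\big(1+\big|\log|z|\big|\big).\tag{5.3}$$

Moreover, $Q_m$ stays bounded on $|\tau|\ge\tau_0$. So $vQ_m(\cdot,z)/(2L)$ is an approximate identity on $[-T,T]$ for each $z\ne0$. The correlation of two $L^2$ functions is continuous. Hence, for $y\ne y'$,

$$\frac v{2L}\iint s_h(t,y)s_{\tilde h}(t',y')Q_m(t-t',y-y')\,dt\,dt'\ \longrightarrow\ \int s_h(t,y)s_{\tilde h}(t,y')\,dt.$$

By (5.3), dominated convergence allows integration in $y$ and $y'$. The same bound shows that the factors $1+O(1/m)$ do not affect the limit. Since $\int s_h\,dy=h(t)$, formulas (3.3) and (5.2) give

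$$\langle Rg_h,Rg_{\tilde h}\rangle=\frac{4L}{m^5}\,\frac{a^2\rho^2}v\Big(\int h\tilde h\,dt+o(1)\Big).$$

Now use (3.1). □

### 5.3. The Bayes risk

PROOF OF THEOREM 3. The strips have disjoint interiors, so the Bayes risk is at least the sum of the Bayes risks on the strips. On strip $j$, revealing all the $h_i$ with $i\ne j$ can only decrease the risk. After subtracting known terms, the data are then $Rg_{h_j}+\varepsilon W$.

In a Gaussian shift experiment with finitely many parameters, the vector of log likelihoods is Gaussian under each parameter. Its mean and covariance are linear functions of the normalized Gram matrix. By Lemma 6, that matrix is within $o(1)$ of the Gram matrix of the experiment of Section 2 with $\sigma=q(\theta_j)^{-1/2}$. The expectations of any continuous function of the posterior probability vector in the two experiments therefore differ by $o(1)$, uniformly in $j$.

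The integral $\iint P(1-P)$ is such a function. By (5.1) and (5.2), the Bayes risk on strip $j$ is at least

$$m^{-3}\big\{(a^2\rho)(\theta_j)\,\mathcal B(\pi,q(\theta_j)^{-1/2})+o(1)\big\}=m^{-2}\,\frac Tm\,\big\{\Gamma_p(\theta_j)x(\theta_j)+o(1)\big\}.\tag{5.4}$$

The sum over $j$ is a Riemann sum. The lower limit of $m^2$ times the Bayes risk is thus at least

$$\int_{\{|a|\ge\eta\}}\Gamma_p\,\big(\kappa(\rho''/A)-\eta\big)\,d\theta.$$

Let $\eta\to0$. □

Taking the supremum over $p$ gives the lower bound in (1.3). This completes the proof of the Main Theorem.

### 5.4. Estimators with sharp edges

**THEOREM 4.** *Fix $A,A'>0$. If the infimum in Theorem 3 is restricted to estimators with values in $\mathcal E^2(A')$, the lower bound improves to*

$$J_A(p)+\frac13\int_0^{2\pi}\Gamma_p\,\kappa(\rho''/A)^3\,d\theta.$$

*In particular, there is $c_A>0$ such that the maximum risk of such estimators over $\mathcal E^2(A)$ is at least $(C^*(A)+c_A+o(1))\psi_\varepsilon$.*

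PROOF. We use the same prior; the reduction in Section 5.1 also applies to the new integral. We may assume that the Bayes risk of $\hat f$ is $O(m^{-2})$ along the sequence considered. Then $\|\hat f-f\|^2\le1/m$ with probability $1-O(1/m)$.

On this event, consider the disc of radius $m^{-1/4}$ about the edge point $x_j=b+\rho(\theta_j)e_{\theta_j}$. Since $\hat f\in\mathcal E^2(A')$, there are two numbers such that every value of $\hat f$ in the disc is within $Cm^{-1/4}$ of one of them.

Each side of the true edge occupies area at least $cm^{-1/2}$ in the disc, so each side contains a point where $|\hat f-f|\le Cm^{-1/4}$. As $|a(\theta_j)|\ge\eta/2$, the two numbers must be within $Cm^{-1/4}$ of $f_1(x_j)$ and $f_1(x_j)+f_2(x_j)$, in some order.

Thus, on the strip, the bounded function $(\hat f-f_1)/f_2$ is uniformly within $o(1)$ of $\{0,1\}$, with probability $1-o(1)$. Rounding it to $\{0,1\}$ changes its expected loss in the $(t,y)$ coordinates by $o(1)$. The rounded rule has Bayes risk at least $E\iint\min(P,1-P)$.

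This integral is also a continuous function of the posterior vector. By Lemma 2, we may therefore replace $x$ in (5.4) by $x+x^3/3$, which proves the first assertion.

For the second, Hölder's inequality gives $\int\Gamma_p\kappa^3\ge J_A(p)^3/(\int\Gamma_p)^2$, and $\int\Gamma_p$ is bounded on $\mathcal P(A)$. Let $J_A(p)$ tend to $C^*(A)$. □

## 6. Discussion

### 6.1. Deconvolution

Candès and Donoho also treat the Bessel operator $B_{1/2}$, with Fourier multiplier $(1+|\xi|^2)^{-1/4}$. The exact asymptotics carry over.

**COROLLARY 1.** *For the data $Y(dx)=B_{1/2}f(x)\,dx+\varepsilon W(dx)$ on $\mathbf R^2$, the Main Theorem and Theorem 4 hold with $\psi_\varepsilon$ replaced by $(4\pi)^{2/5}\psi_\varepsilon$.*

PROOF. Multiply the data by $\sqrt{4\pi}$, so that the noise level becomes $\sqrt{4\pi}\,\varepsilon$. The proofs use the operator only through (3.2) and (3.3).

For $\sqrt{4\pi}B_{1/2}$, the kernel in (3.3) becomes $2e^{-|x-x'|}/|x-x'|$. The exponential is at most one, and is $1+O(1/m)$ on a strip.

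In (3.2), $|\xi|$ is replaced by $(1+|\xi|^2)^{1/2}\le|\xi|+1$. This adds at most $\|\varphi_w\|^2\le C\delta_1\|w\|^2$ to (3.6), which the remainder there absorbs. The variance bounds of Section 4.4 change only by constant factors. □

### 6.2. Open questions

We have no closed form for $\kappa$. Theorem 1 determines its maximum, $\kappa(0)$, to within a factor of $1.5$.

The estimator (4.4) searches a very large finite set, whereas curvelet thresholding is explicit. We do not know whether $C^*(A)$ can be attained in time polynomial in $1/\varepsilon$.

## APPENDIX: PROOFS OF THEOREM 1 AND LEMMA 2

### A.1. Upper bound

By Lemma 1(ii), it suffices to consider a $(1,u)$-clamped prior. If $|u|=1$, then $h=0$ and the risk vanishes. Otherwise extend $h$ by zero, so that

$$\|h''\|^2=\int_0^T(u+h'')^2dt-Tu^2\le T(1-u^2).$$

Extend the observation to the whole line with independent pure noise. Apply Pinsker's filter $(1-\lambda^2/\Omega^2)_+$ [17] to obtain $\hat h$. The integrated squared bias is at most $\Omega^{-4}\|h''\|^2$, and the variance at each point is $8\Omega/(15\pi)$. Optimizing in $\Omega$ gives

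$$\frac1T\int_0^TE(\hat h-h)^2dt\le\frac54\,4^{1/5}\Big(\frac8{15\pi}\Big)^{4/5}(1-u^2)^{1/5}\le0.3993\,(1-u^2)^{1/5}.\tag{A.1}$$

If a distribution has survival function $P$, quantile function $y(\cdot)$ and variance $s^2$, the Cauchy–Schwarz inequality gives

$$\int P(1-P)\,dy=\int_0^1(2z-1)y(z)\,dz\le s/\sqrt3.$$

The expected posterior variance of $h(t)$ is at most $E(\hat h(t)-h(t))^2$. By Jensen's inequality,

$$\kappa(u)\le(0.3993/3)^{1/2}(1-u^2)^{1/10}\le0.365\,(1-u^2)^{1/10}.$$

### A.2. Concavity and continuity

Evenness follows from (B1).

Join many copies of a nearly optimal prior, and fill any remaining length with a fixed parabola of second derivative $u$. This shows that the supremum defining $\kappa(u)$, taken at a fixed length $T$, tends to $\kappa(u)$ as $T\to\infty$.

Now join nearly optimal priors of lengths $\lambda T$ and $(1-\lambda)T$, with parameters $u_1$ and $u_2$. Letting $T\to\infty$ gives

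$$\kappa(\lambda u_1+(1-\lambda)u_2)\ge\lambda\kappa(u_1)+(1-\lambda)\kappa(u_2).$$

Concavity gives continuity on $(-1,1)$, and Section A.1 gives it at $\pm1$.

### A.3. Lower bound

Adding $ut^2/2$ to a $(1-|u|,0)$-pinned prior gives a $(1,u)$-pinned prior. Thus $\kappa(u)\ge(1-|u|)^{1/5}\kappa(0)$ by Lemma 1(i), and it remains to bound $\kappa(0)$.

We argue as in Shannon's lower bound for rate distortion, using the standard properties of differential entropy $\mathsf H$ and mutual information $\mathsf I$ [5]. For a density $\phi$ with survival function $P$, Jensen's inequality gives

$$\int P(1-P)\,dy\ge\exp\int\phi\log\frac{P(1-P)}\phi=e^{\mathsf H(\phi)-2}.\tag{A.2}$$

*The prior.* Let $T=3k$. Let $\xi_1,\dots,\xi_k$ be independent with density $\frac34(1-z^2)$ on $[-1,1]$. This density has variance $1/5$ and entropy $5/3-\log3$. Define $g$ by $g(0)=g'(0)=0$ and $g''=\xi_i$ on $[3(i-1),3i]$.

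Put $\alpha_0=\alpha_1=0$ and $\alpha_{i+1}-2\alpha_i+\alpha_{i-1}=9\xi_i$. For $0\le s\le1$,

$$y_i(s):=g(3(i-1+s))=\frac{(1-s)^2}2\alpha_{i-1}+\Big(\frac12+s-s^2\Big)\alpha_i+\frac{s^2}2\alpha_{i+1}.\tag{A.3}$$

With $\alpha=(\alpha_2,\dots,\alpha_{k+1})$, we have $\mathsf D\alpha=9\xi$. The matrix $\mathsf D$ has determinant one, and its columns have squared norm at most $6$.

*The posterior entropy.* The splines multiplying the $\alpha_i$ in (A.3) have a Gram matrix $\mathsf M$ with diagonal entries at most $3\cdot\frac{11}{20}$. The Gaussian bound on mutual information and Hadamard's inequality give

$$\mathsf I(\alpha;Z)\le\frac12\log\det\Big(\mathsf D^T\mathsf D+\frac{81}5\mathsf M\Big)\le\frac k2\log32.73.$$

Let $V=(\alpha_k,\alpha_{k+1})$. Since $|V|\le Ck^2$, we have $\mathsf H(V\mid Z)\le C\log k$. Therefore

$$\mathsf H(\alpha_2,\dots,\alpha_{k-1}\mid Z,V)\ge kH_0-C\log k,\qquad e^{H_0}=\frac{3e^{5/3}}{\sqrt{32.73}}.$$

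Given $V$, formula (A.3) maps $(\alpha_2,\dots,\alpha_{k-1})$ affinely to $(y_2(s),\dots,y_{k-1}(s))$. The matrix is tridiagonal Toeplitz. Its determinant is $\sum_{i=0}^{k-2}\lambda_+^i\lambda_-^{k-2-i}\ge\lambda_+^{k-2}$, where

$$\lambda_\pm(s)=\frac12\Big(\frac12+s-s^2\pm\sqrt{\frac14+s-s^2}\Big)\ge0.$$

By subadditivity of entropy, uniformly in $s$,

$$\frac1{k-2}\sum_{i=2}^{k-1}\mathsf H(y_i(s)\mid Z,V)\ge H_0+\log\lambda_+(s)-o(1),\qquad k\to\infty.$$

*The Bayes risk.* Conditionally on $V$, the prior is $(1,u)$-pinned for some $u$. Its Bayes risk is thus at most $T\kappa(u)\le T\kappa(0)$, by evenness and concavity. Apply (A.2) to the law of $y_i(s)$ given $(Z,V)$, and use Jensen's inequality to average over $i$ and $(Z,V)$. Integrating in $s$ and letting $k\to\infty$ yields

$$\kappa(0)\ge e^{H_0-2}\int_0^1\lambda_+(s)\,ds=\frac{3e^{-1/3}}{\sqrt{32.73}}\Big(\frac{11}{24}+\frac\pi{16}\Big)>0.245.$$

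This completes the proof of Theorem 1. □

### A.4. Proof of Lemma 2

By (B3) we may take $A=\sigma=1$, and we may assume $x>0$. Put $G=\min(P,1-P)$, so that $G=P(1-P)+G^2$. Write $\operatorname{Av}$ for $T^{-1}E\iint$. It suffices to show that $\operatorname{Av}G^2\ge x^3/3$.

Let $\hat h$ be the estimator of Section A.1. Use $G\le P$ for $y>\hat h(t)$ and $G\le1-P$ for $y<\hat h(t)$. With (A.1), this gives

$$\operatorname{Av}\big(|y-\hat h(t)|\,G\big)\le\frac1{2T}\int_0^TE(\hat h-h)^2dt\le\frac15.$$

Splitting the integral at $|y-\hat h(t)|=z$, we obtain for every $z>0$

$$x\le\operatorname{Av}G\le(2z\operatorname{Av}G^2)^{1/2}+\frac1{5z}.$$

The choice $z=3/(5x)$ gives $\operatorname{Av}G^2\ge10x^3/27\ge x^3/3$. □
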